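# Limits of Preconditioning in Inexact Interior-Point Methods for System Analysis

Claude

*Autonomous unpublished manuscript*

In this paper lower bounds are proved for the computation of search directions in semidefinite programs with two Lyapunov inequalities of order $n$. Exact directions need $\Theta(n^2)$ matrix sums, products, inversions and Lyapunov solves, for algorithms built from such operations that remain analytic at a nominal point where the two constraints coincide. A constant number suffices for one constraint. For inexact directions, let $\delta$ bound the distance between two bounded and uniformly dissipative system matrices, and let $\nu$ be the duality measure. Halving the residual can take $\Omega(\delta/(\nu\log(1/\nu)))$ Krylov iterations, already for $n=O(\delta^2/\nu^2)$. This holds for every polynomially bounded preconditioner that is built from two-sided matrix multiplications and Lyapunov solves, and whose coefficients respect direct sums. A preconditioner of cost $O(n^3)$ attains the bound up to logarithmic factors.

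**Keywords:** Linear matrix inequalities; Semidefinite programming; Interior-point methods; Preconditioning; Lower bounds

## 1 Introduction and motivation

Analysis of a polytopic linear differential inclusion leads to a semidefinite program in which several constraints share one matrix variable of order $n$. With a single constraint, a search direction can be computed in $O(n^3)$ flops, see Vandenberghe et al. (2005). With several constraints iterative solvers are used, an approach taken by Vandenberghe and Boyd (1995).

Harju Johansson and Hansson (2010) apply a Krylov method to the augmented equations, with two preconditioners of cost $O(n^3)$. Their Preconditioner I averages the constraints, and their Preconditioner II retains one of them. They report that the iteration count does not grow near the solution, but also that the solver fails more often when the constraints are further apart. Here it is investigated how much better preconditioners could achieve. Three results are given, all for two constraints and in exact arithmetic.

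- Exact directions need $\Theta(n^2)$ operations in the model of analytic matrix programs defined in Section 3. If a preconditioner is such a program of bounded length, then Krylov methods need $\Omega(n^2)$ iterations to terminate, for almost all data near a nominal point.
- For the data and preconditioners defined in Section 4, halving the residual can take $\Omega(\delta/(\nu\log(1/\nu)))$ iterations.
- On the same class of data, a new preconditioner halves the residual in $O((1+\delta/\nu)\log(1/\nu))$ iterations.

Both lower bounds cover Preconditioners I and II. They use no complexity hypothesis, but they are not bounds on the flop count of arbitrary algorithms.

Condition numbers that stay bounded as $\nu\to0$ are obtained in Toh (2004), Zhang and Lavaei (2017) and Chiu and Zhang (2024), under nondegeneracy or low-rank assumptions. No such assumptions are made here. Lower bounds for iterative solvers are given in Nemirovsky and Yudin (1983) and Dereziński et al. (2026). There the coefficient matrix is a black box, so preconditioners that use the system matrices are not covered. Voet (2023) constructs preconditioners for multiterm matrix equations and records the existence of a direct $O(n^3)$ method as open.

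Nisan (1991) proved by a rank argument that the noncommutative palindrome polynomial needs linear depth, and divisions are treated in Hrubeš and Wigderson (2015). Such arguments apply directly to $n\times n$ matrices only up to degree $O(n)$, where the Cayley–Hamilton theorem starts to produce identities. The main step in Appendix A is to continue to degree $\Omega(n^2)$. It uses the theorem of Razmyslov (1974) and Procesi (1976), and a count in the manner of Higman (1956).

Appendix B uses the discrepancy of the inner product function, see Chor and Goldreich (1988), in the factorization norm form of Linial and Shraibman (2009). The idea of placing a computation along a path in a linear system appears in Harrow et al. (2009).

The symmetric matrices of order $n$ are denoted $\mathbb S^n$. For matrices and tuples of matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product and $\|\cdot\|_2$ is the Frobenius norm. Induced norms are written $\|\cdot\|$. The positive constants $c,c_1,c_2,\dots$ and those in $O(\cdot)$ are absolute.

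## 2 Problem Definition

The problem studied is

$$\min\ \langle C,P\rangle\quad\text{s.t.}\quad \mathcal L_i(P)+M_i=S_i\succeq0,\quad i=1,2, \tag{1}$$

where $P\in\mathbb S^n$ and $\mathcal L_i(P)=A_i^TP+PA_i$. The dual constraints are $\mathcal L_1^*(Z_1)+\mathcal L_2^*(Z_2)=C$ and $Z_i\succeq0$. This is the problem of Harju Johansson and Hansson (2010) with two constraints, no inputs and no additional variables.

### 2.1 Computing the Search Direction

Let $\nu=\sum_i\langle Z_i,S_i\rangle/(2n)$, let $\sigma$ be the centering parameter, and define the Nesterov–Todd scalings $W_i\succ0$ by $W_iZ_iW_i=S_i$. The augmented equations are

$$\begin{aligned}W_i\Delta Z_iW_i+\mathcal L_i(\Delta P)&=D_i,\quad i=1,2,\\ \mathcal L_1^*(\Delta Z_1)+\mathcal L_2^*(\Delta Z_2)&=D_3,\end{aligned} \tag{2}$$

where

$$D_i=\sigma\nu Z_i^{-1}-\mathcal L_i(P)-M_i,\qquad D_3=C-\sum_i\mathcal L_i^*(Z_i). \tag{3}$$

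Since iterates may be infeasible, any symmetric right-hand side can occur. Write (2) as $\mathcal B(\Delta z)=b$, and note that $\mathcal B$ is self-adjoint. With $\mathcal W_i(Y)=W_iYW_i$, the operator of the normal equations is

$$\mathcal H=\sum_i\mathcal L_i^*\mathcal W_i^{-1}\mathcal L_i .$$

### 2.2 Iterative Solver

Let $\mathcal P$ be an invertible preconditioner, possibly indefinite or nonsymmetric, and let $\mathcal T=\mathcal B\mathcal P^{-1}$. A *Krylov method* is any method whose iterate number $q$ belongs to

$$\mathcal P^{-1}\operatorname{span}\{b,\mathcal Tb,\dots,\mathcal T^{q-1}b\}.$$

Its residual is $\psi(\mathcal T)b$ for a real polynomial with $\deg\psi\le q$ and $\psi(0)=1$. The polynomial may depend on the data in any way. The symmetric quasi-minimal residual method and GMRES, started at zero, are examples.

## 3 Exact Search Directions

Collect the data of (2) in $d=(A_1,A_2,W_1,W_2,D_1,D_2,D_3)$. The *nominal point* $d_0$ is given by $A_i=-I/2$, $W_i=I$ and $D_j=0$.

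A *matrix program* for the order $n$ is a finite sequence of $n\times n$ matrix functions of $d$, defined near $d_0$. Each is $I$, is a data matrix, or is obtained from earlier members $X,Y,V$ as

- (a) $\alpha X+\alpha'Y$, where $\alpha,\alpha'$ are arbitrary scalar functions of $d$ that are analytic at $d_0$;
- (b) $XY$ or $X^T$;
- (c) $\varphi(X)$, where $\varphi$ is analytic at the spectrum of $X(d_0)$, e.g. an inverse or a square root;
- (d) the solution $U$ of $XU+UY=V$, provided that this equation is nonsingular at $d_0$.

By induction every member is a multiple of $I$ at $d_0$. The *depth* is the length of the longest chain of dependent operations, so it is at most the number of operations. The scalars in (a) are free of charge.

With one constraint, (2) is solved by two Lyapunov solves, two products and a subtraction. The second constraint changes this completely.

**Theorem 3.1:** *Let $k=\lfloor n/4\rfloor$. Every matrix program that returns the solution $\Delta P$ of (2) for all $d$ near $d_0$ has depth at least*
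$$\tfrac18\left(\lfloor k^2/200\rfloor-3\right).$$
*There is such a program with $O(n^2)$ operations.*

*Proof* For the lower bound, see Appendix A. The operator $\mathcal B$ acts on a space of dimension $3n(n+1)/2$ and is invertible at $d_0$. By the Cayley–Hamilton theorem, $\mathcal B^{-1}$ is a polynomial in $\mathcal B$ of smaller degree than this, with coefficients analytic at $d_0$. Horner's rule gives the program. $\square$

The scalars in a Krylov method need not be analytic at $d_0$. The bound nevertheless carries over.

**Corollary 3.2:** *Let $\mathcal P^{-1}$ be a linear operator on $(\mathbb S^n)^3$ that depends on $A_i,W_i$, is invertible at $d_0$, and is evaluated by a matrix program of depth $p$. Let $n$ exceed an absolute constant. Then, for almost all $d$ near $d_0$, every Krylov method needs at least $cn^2/(p+1)$ iterations to solve (2) exactly.*

*Proof* The entries of $\mathcal T$ and $b$ belong to the ring of analytic germs at $d_0$, which is a unique factorization domain. Let $\mu$ be the monic polynomial of least degree $q$ over its field of fractions such that $\mu(\mathcal T)b=0$. It divides the characteristic polynomial of $\mathcal T$. By Gauss's lemma its coefficients are analytic, and $\mu(0)$ divides the unit $\det\mathcal T$.

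Hence $\mathcal B^{-1}b$ is a combination of $\mathcal P^{-1}\mathcal T^jb$, $j<q$, with analytic coefficients. This is a program of depth $O(q(p+1))$, so $q\ge cn^2/(p+1)$ by Theorem 3.1.

Since $q$ is minimal, some maximal minor of $(b,\dots,\mathcal T^{q-1}b)$ is a nonzero analytic function. Outside its zero set, no residual polynomial of degree less than $q$ annihilates $b$. $\square$

Preconditioner I has bounded depth when $W_i$ is approximated using the mean of its eigenvalues. So has Preconditioner II, for either choice of the retained constraint. Algorithms that assemble matrices entry by entry, or that use eigenvectors other than inside (c) and (d), are outside the model.

## 4 Inexact Search Directions

For $0<\delta\le1$ and $0<\nu\le1/2$, let $\mathcal C(\delta,\nu)$ be the class of all $(A_1,A_2,W_1,W_2)$, of any order, such that

$$\|A_i\|\le2,\quad A_i+A_i^T\preceq-\tfrac13I,\quad\|A_1-A_2\|\le\delta,\quad \nu^{1/2}I\preceq W_i\preceq\nu^{-1/2}I .$$

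The inclusion is thus quadratically stable with a fixed margin. The last condition holds if $Z_iS_i=\nu I$ and $S_i,Z_i\preceq I$.

From now on all operators are extended to nonsymmetric matrices. On $\mathcal C(\delta,\nu)$,

$$\tfrac13\|X\|_2\le\|\mathcal L_i(X)\|_2\le4\|X\|_2,\qquad \nu\preceq\mathcal W_i\preceq\nu^{-1},\qquad \tfrac29\nu\preceq\mathcal H\preceq32\nu^{-1}. \tag{4}$$

The first inequality follows from $\langle X,\mathcal L_i(X)\rangle\le-\|X\|_2^2/3$. Block elimination gives $\|\mathcal B^{-1}\|=O(\nu^{-3})$.

### 4.1 The Class of Preconditioners

A *coefficient* is a map that assigns to each member of $\mathcal C(\delta,\nu)$ a matrix of the same order and of norm at most one, and that takes direct sums to direct sums. Sums, products, transposes, inverses and matrix functions of the data, and solutions of nonsingular Lyapunov equations in them, all take direct sums to direct sums. If bounded, they are coefficients after scaling. The cost of computing a coefficient is not restricted.

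An operator on triples of matrices has *weight* at most $\Gamma$ if it is a pointwise limit on $\mathcal C(\delta,\nu)$ of finite sums

$$(D_j)_{j=1}^3\mapsto\Big(\sum_l\sum_{m=1}^3\Theta^{(l)}_{jm}L_lD_mR_l\Big)_{j=1}^3,\qquad\sum_l\|\Theta^{(l)}\|\le\Gamma. \tag{5}$$

Here $L_l,R_l$ are coefficients and $\Theta^{(l)}$ are constant $3\times3$ matrices. The weight is subadditive and submultiplicative, and it bounds the induced norm. The weight of $\mathcal B$ is $O(1/\nu)$. The Lyapunov solve

$$\mathcal L_i^{-1}(D)=-\int_0^\infty e^{sA_i^T}De^{sA_i}\,ds \tag{6}$$

has weight at most 3, since $\|e^{sA_i}\|\le e^{-s/6}$.

A *preconditioner of weight* $\Gamma\ge1$ is a family $\mathcal P_\theta$ with the following properties. For each fixed $\theta$, the operator $\mathcal P_\theta^{-1}$ commutes with transposition and has weight at most $\Gamma$, and $\|\mathcal P_\theta\|\le\Gamma$. The parameter $\theta$ may be any function of $n$ and the eigenvalues of $A_1,A_2,W_1,W_2$.

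In Preconditioner I, $\theta$ consists of the scalars in $[\nu^{1/2},\nu^{-1/2}]$ that replace the $W_i$. In Preconditioner II it is the index of the retained constraint. By (6) both have weight $\nu^{-O(1)}$, which is what is meant by polynomially bounded.

### 4.2 The Lower Bound

**Theorem 4.1:** *There is a constant $c>0$ with the following property. Let $0<\delta\le1$, $0<\nu\le c\delta$ and $\tau>0$, and let a preconditioner of weight $\Gamma$ be given. Then there are a problem (1) of order $n=O(\delta^2/\nu^2)$ and an iterate such that:*

1. *$Z_iS_i=\nu I$, the data belong to $\mathcal C(\delta,\nu)$, and the primal and dual residuals together have norm $\tau$.*
2. *For every $\sigma$, every Krylov method for (2) has a residual of norm greater than $\tau/2$ as long as*
$$q\le\frac{c\,\delta}{\nu\log(\Gamma/\nu)} .$$
3. *If $\tau\le c(\nu+\delta^2)$, the problem has a primal feasible point with $S_i\succeq I$ and a dual feasible point with $Z_i\succeq c(\nu+\delta^2)I$.*

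*Proof* See Appendix B. $\square$

The algorithm of Harju Johansson and Hansson (2010) admits centered iterates with residuals up to $\beta\nu$, and it solves (2) to the tolerance $\epsilon\sigma\beta\nu/2$, where $\epsilon\sigma\le1$. With $\tau=\epsilon\sigma\beta\nu$, the theorem gives an admissible iterate at which this tolerance is not met within the stated number of iterations.

A more expensive preconditioner does not reduce the total work. If it uses $p$ operations and has weight $\nu^{-O(p)}$, then $pq=\Omega(\delta/(\nu\log(1/\nu)))$.

The example depends on $\nu$ and on the preconditioner. Its order has to grow as $\delta/\nu$ grows, since GMRES terminates in $O(n^2)$ iterations.

## 5 Preconditioning

Theorem 4.1 is sharp up to logarithmic factors. To see this, keep both scalings, replace $A_2$ by $A_1$, and compensate by weighting the first constraint. Let $\kappa=1+\delta/\nu$ and

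$$\mathcal M=\mathcal L_1^*\left(\kappa^2\mathcal W_1^{-1}+\mathcal W_2^{-1}\right)\mathcal L_1,\qquad \mathcal P=\mathcal B+\operatorname{diag}(0,0,\mathcal H-\mathcal M).$$

This $\mathcal P$ is called Preconditioner III. Its Schur complement is $-\mathcal M$, so it is applied by block elimination and Algorithm 1. The inversion of two Kronecker terms by simultaneous diagonalization is standard, see e.g. Toh et al. (2007).

**Algorithm 1** Solving $\mathcal M(X)=D$

1. Solve $\mathcal L_1^*(Y)=D$.
2. Find $V$ with $V^TW_1^{-1}V=I$ and $V^TW_2^{-1}V=\operatorname{diag}(\lambda_j)$.
3. Set $\hat Y_{jl}=(V^TYV)_{jl}/(\kappa^2+\lambda_j\lambda_l)$.
4. Solve $\mathcal L_1(X)=V\hat YV^T$.

**Theorem 5.1:** *On $\mathcal C(\delta,\nu)$, Preconditioner III has cost $O(n^3)$ and weight $\nu^{-O(1)}$. For $0<\zeta<1$, a Krylov method with this preconditioner reaches a residual of norm at most $\zeta\|b\|_2$ in $O((1+\delta/\nu)\log(1/(\nu\zeta)))$ iterations.*

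*Proof* The cost is clear from Algorithm 1. Let $U=W_1^{1/2}W_2^{-1}W_1^{1/2}$. After congruences with $W_1^{1/2}$ and a multiplication by $U^{-1}$, the middle factor of $\mathcal M$ becomes $X\mapsto\kappa^2U^{-1}X+XU$. Both of its matrices are $\succeq\nu I$. An integral as in (6) therefore gives $\mathcal P^{-1}$ the weight $\nu^{-O(1)}$, and (4) bounds $\|\mathcal P\|$.

For a given $X$, let $a$, $r$ and $\bar r$ be the norms of $\mathcal W_1^{-1/2}\mathcal L_1X$, $\mathcal W_2^{-1/2}\mathcal L_2X$ and $\mathcal W_2^{-1/2}\mathcal L_1X$. By (4),

$$|r-\bar r|\le2\delta\nu^{-1/2}\|X\|_2\le6\kappa a .$$

Since $\langle X,\mathcal HX\rangle=a^2+r^2$ and $\langle X,\mathcal MX\rangle=\kappa^2a^2+\bar r^2$, the Cauchy–Schwarz inequality gives $\mathcal H\preceq38\mathcal M$ and $\mathcal M\preceq38\kappa^2\mathcal H$.

The residual $(I-\mathcal T)b$ has the form $(0,0,D)$ with $\|D\|_2\le\nu^{-O(1)}\|b\|_2$. On such triples $\mathcal T$ acts as $\mathcal H\mathcal M^{-1}$. By the standard estimate and (4), $q$ steps of preconditioned conjugate gradients reduce this residual to at most $24\nu^{-1}e^{-q/(19\kappa)}\|D\|_2$. $\square$

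## 6 Conclusions

For analytic matrix programs, a second Lyapunov constraint raises the cost of an exact search direction from $O(1)$ to $\Theta(n^2)$ operations. This supports the use of inexact directions.

For two constraints in $\mathcal C(\delta,\nu)$ and preconditioners of polynomial weight, the best worst-case number of iterations for halving the residual is $1+\delta/\nu$, up to factors $\log(1/\nu)$. Closeness of the constraints can therefore be exploited until the duality measure falls below their distance. After that, no such preconditioner keeps the count bounded uniformly in $n$. Theorem 4.1 says nothing about random problems, and Preconditioner III has not been evaluated numerically.

## Appendix A: Proof of Theorem 3.1

### A.1 Relations Among Words

All words are over two letters, and $u(x)$ is the word $u$ evaluated at a pair $x=(x_1,x_2)$ of complex $k\times k$ matrices. Two theorems are used, see Procesi (1976) and Razmyslov (1974). They are also stated in Brešar et al. (2012, Section 2.1.2).

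- Every polynomial function of $x$ that is invariant under simultaneous conjugation is a polynomial in traces of nonempty words.
- Consider the free algebra with formal traces of nonempty words adjoined. The ideal of elements that vanish on $k\times k$ matrices is generated by $Q_k(w_1,\dots,w_k)$ and $\operatorname{Tr}(Q_k(w_1,\dots,w_k)w_{k+1})$, for nonempty words $w_j$.

Here $Q_k$ is the multilinear Cayley–Hamilton polynomial. Up to sign, its part without traces is $\operatorname{Sym}(w_1,\dots,w_k)$, the sum of the products in all $k!$ orders.

Let $\mathcal E_t$ be the space of formal sums $\sum_{|u|\le t}\gamma_uu$, where $\gamma_u$ is a homogeneous polynomial of degree $t-|u|$ in the entries of $x$. Let $\mathcal K_t$ be the subspace on which $\sum\gamma_u(x)u(x)\equiv0$. Let $\pi:\mathcal E_t\to\mathbb C^{2^t}$ extract the constants $\gamma_u$ with $|u|=t$.

**Lemma A.1:** *If $2\le t\le k^2/200$, then $\dim\pi\mathcal K_t\le2^t/4$.*

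*Proof* Take an element of $\mathcal K_t$. For unitary $U$ it follows that $\sum\gamma_u(UxU^*)u(x)=0$. Averaging over $U$ makes the coefficients invariant under the unitary group, and hence under $GL_k(\mathbb C)$, and it leaves the constants unchanged. The result is a trace identity.

Now set all formal traces to zero. It follows that $\sum_{|u|=t}\gamma_uu$ is a combination of elements $v\operatorname{Sym}(w_1,\dots,w_k)v'$ of length $t$. Let $N$ be the number of choices of $v$, $v'$ and the multiset $\{w_j\}$. For $s>0$ and $z=e^{-s}/2$, the generating function of these choices gives

$$N\left(\tfrac32\right)^kz^t\le(1-2z)^{-2}\prod_{l\ge1}\left(1-\tfrac32z^l\right)^{-2^l}\le e^{2/s}e^{3/s}.$$

Here $(1-e^{-s})^{-1}\le e^{1/s}$ was used, together with $-\log(1-a)\le2a$ for $0\le a\le3/4$. The choice $s=\sqrt{5/t}$ gives

$$N\le2^t\exp\left(2\sqrt{5t}-k\log\tfrac32\right)\le2^te^{-0.089k}.$$

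The assumptions imply $k\ge20$, and the claim follows. $\square$

### A.2 A Family of Data

A matrix program extends holomorphically to complex data near $d_0$, with $W_i$ and $D_j$ complex symmetric. By the identity theorem a correct program remains correct.

Write $n=4k+e$, and choose a complex matrix $Q$ with $QQ^T=\left[\begin{smallmatrix}0&I_{2k}\\I_{2k}&0\end{smallmatrix}\right]\oplus I_e$. For $F,G\in\mathbb C^{2k\times2k}$ and a scalar $\lambda$, define

$$[F,G,\lambda]=Q^{-1}\operatorname{diag}(F,G^T,\lambda I_e)Q .$$

Then

$$[F,G,\lambda]^T=[G,F,\lambda],\qquad[F,G,\lambda][F',G',\lambda']=[FF',G'G,\lambda\lambda'].$$

Call $F$ and $G$ the first and second *components*. If the data have this form, so has every member of the program. Its components are obtained from earlier components by (a)–(d), without any transposition.

Let $x_1,x_2,y_1,y_2,R\in\mathbb C^{k\times k}$ be small, and put

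$$a_i=\tfrac12(I+x_i)^{-1}(I-x_i),\qquad b_i=\tfrac12(I-y_i)(I+y_i)^{-1}.$$

Choose the data as follows, with nominal values of $\lambda$.

- $A_i$ has first component $-\operatorname{diag}(I/2,b_i)$ and second component $-\operatorname{diag}(a_i,I/2)$.
- Both components of $W_i$ are $\operatorname{diag}(I+x_i,I+y_i)^{-1}$.
- $D_1=D_2=0$, and both components of $D_3$ are $\left[\begin{smallmatrix}0&R\\0&0\end{smallmatrix}\right]$.

The invertible operator $\mathcal B$ preserves triples of this form with block upper triangular components, so the solution is such a triple. Let $X$ and $Y_i$ be the upper right blocks of the first components of $\Delta P$ and $\Delta Z_i$. Then (2) gives $-Y_1-Y_2=R$ and

$$Y_i=(I+x_i)(a_iX+Xb_i)(I+y_i)=X-x_iXy_i .$$

With $\tilde w$ denoting the reversal of the word $w$, it follows that

$$X=-\sum_w2^{-|w|-1}\,w(x)\,R\,\tilde w(y). \tag{A1}$$

### A.3 Growth of the Rank

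Let $\mathcal O$ be the ring of formal power series in the entries of $x,y,R$. Consider the algebra of formal matrices

$$\begin{bmatrix}f&h\\0&g\end{bmatrix},\qquad f=\sum_uf_uu(x),\quad g=\sum_vg_vv(y),\quad h=\sum_{u,v}h_{uv}\,u(x)Rv(y),$$

where the words and $R$ are treated as symbols and the coefficients belong to $\mathcal O$.

The program can be run on the components in this algebra. Indeed, each component is its nominal multiple of $I$ plus terms of positive total degree, and (c) and (d) are given by power series in those terms. Two homomorphisms commute with all the operations. The first substitutes matrices for the symbols, and it produces the Taylor series of the actual components. The second replaces each coefficient by its constant term, and its results are called the *frozen* series.

For a series $h$ with constant coefficients, let $r_t(h)$ be the rank of the matrix $(h_{uv})$ restricted to the rows with $|u|\le t$. Let $r_t=0$ for $t<0$. Then $r_t$ is subadditive, and

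$$r_t(fhg)\le r_{t-j}(h)\quad\text{if all words in }f\text{ have length at least }j. \tag{A2}$$

This holds because the relevant rows of $fh$ are combinations of rows of $h$ with $|u|\le t-j$, and multiplication by $g$ acts linearly on rows.

**Lemma A.2:** *For each frozen component at depth at most $p$, and all $t\ge0$, it holds that $r_t(h)\le9^p(3/2)^t$.*

*Proof* The inputs have rank at most one. Assume the bound $K(3/2)^t$ for the operands of an operation. A linear combination at most doubles it. So does a product, whose upper right block is $f_1h_2+h_1g_2$.

For (c), write $f=\lambda+\bar f$ and $g=\lambda+\bar g$, where $\bar f,\bar g$ have no constant terms. Let $\varphi_j$ be the Taylor coefficients of $\varphi$ at $\lambda$. The new block is

$$\sum_{j\ge0}\bar f^jh\Big(\sum_{l\ge0}\varphi_{j+l+1}\bar g^l\Big).$$

By (A2) its rank is at most $\sum_{j\ge0}K(3/2)^{t-j}=3K(3/2)^t$.

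For (d), the block $h_U$ satisfies $f_Xh_U+h_Ug_Y=h'$, where $h'=h_V-h_Xg_U-f_Uh_Y$ has rank at most $3K(3/2)^t$. With $f_X=\lambda+\bar f$,

$$h_U=\sum_{j\ge0}(-\bar f)^jh'(\lambda+g_Y)^{-j-1}.$$

By (A2) its rank is at most $9K(3/2)^t$. $\square$

*Proof of the lower bound in Theorem 3.1* Let $t=\lfloor k^2/200\rfloor$. It may be assumed that $t\ge4$. Let $h$ be the upper right block of the first component of the output, and let $p$ be the depth.

Subtract (A1) from $h$, substitute matrices, and extract the terms of degree $t$ in $x$, degree $t$ in $y$ and degree one in $R$. Since the program is correct,

$$\sum_{|u|,|v|\le t}\gamma_{uv}(x,y)\,u(x)Rv(y)\equiv0,$$

where $\gamma_{uv}$ has degree $t-|u|$ in $x$ and $t-|v|$ in $y$. As $R$ is arbitrary, $\sum\gamma_{uv}(x,y)\,u(x)\otimes v(y)\equiv0$.

The kernel of the tensor square of the evaluation map on $\mathcal E_t$ is $\mathcal K_t\otimes\mathcal E_t+\mathcal E_t\otimes\mathcal K_t$. Apply $\pi\otimes\pi$. By Lemma A.1, the constant matrix $(\gamma_{uv})_{|u|=|v|=t}$ has rank at most $2^t/2$.

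This matrix is the difference between a submatrix of the frozen $h$ and the corresponding matrix for (A1). The latter is a nonzero multiple of a permutation matrix of order $2^t$. Lemma A.2 therefore gives $9^p(3/2)^t\ge2^t/2$, which implies $p\ge(t-3)/8$. $\square$

## Appendix B: Proof of Theorem 4.1

### B.1 The Example

Let $t=\lfloor c_1\delta/\nu\rfloor\ge1$, where $c_1$ is fixed in Lemma B.1. Put $\ell=4t$ and $\rho=\delta/2$. For $x\in\{0,1\}^t$, let $\bar x=(0,x,0,x)\in\{0,1\}^\ell$ and $\Lambda_x=\operatorname{diag}(\bar x)$. Let $\Sigma$ be the cyclic shift with $(\Sigma V\Sigma^T)_{jj}=V_{j+1,j+1}$.

For $x,y\in\{0,1\}^t$ define the contractions

$$E_x^T=\tfrac13\begin{bmatrix}I&\Sigma&\Lambda_x\Sigma\end{bmatrix},\qquad F_y^T=\tfrac13\begin{bmatrix}I&-\Sigma&2\Lambda_y\Sigma\end{bmatrix}.$$

The operator $\Phi(V)=9E_x^T(I_3\otimes V)F_y$ preserves diagonal matrices, and for every $V$,

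$$\Phi(V)_{jj}=V_{jj}-(1-2\bar x_j\bar y_j)V_{j+1,j+1}. \tag{B1}$$

Let $O_j=e^{\rho J_j}$, $j=1,2$, be the rotations of $\mathbb R^3$ by the angle $\rho$ about the first two coordinate axes, and let $G_j=O_j\otimes I_\ell$. The map $Y\mapsto J_jY-YJ_j$ is skew with eigenvalues in $\{0,\pm\mathrm i,\pm2\mathrm i\}$. Hence $\|O_j^TYO_j-Y\|_2\ge\frac\rho2\|J_jY-YJ_j\|_2$. Only multiples of $I$ commute with both $J_1$ and $J_2$, and therefore

$$\|Y-Y_{11}I\|_2^2\le O(\delta^{-2})\sum_j\|O_j^TYO_j-Y\|_2^2,\qquad Y\in\mathbb R^{3\times3}. \tag{B2}$$

With block sizes $3\ell,3\ell,3\ell,\ell$, put

$$T(U,V,Y)=\frac12\begin{bmatrix}0&U&0&0\\0&0&V&0\\0&0&0&Y\\0&0&0&0\end{bmatrix}.$$

Two kinds of systems are used:

$$\begin{aligned}\text{left system }x:&\quad T_1=T(I,I,0),& T_2&=T(G_1,G_2,\rho E_x),\\ \text{right system }y:&\quad T_1=T(I,I,F_y),& T_2&=T(G_1,G_2,(1-\rho)F_y).\end{aligned}$$

In both cases let $K_i=(I+T_i)^{-1}$ and $A_i=\frac12(T_i-I)K_i=\frac12I-K_i$. Then

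$$\mathcal L_i(P)=K_i^T(T_i^TPT_i-P)K_i. \tag{B3}$$

Let $\mathcal N$ be the subspace of the last three blocks, and let $\Pi_i$ be the orthogonal projection on $(I+T_i)\mathcal N$. Define

$$Z_i=\Pi_i+\nu(I-\Pi_i),\qquad S_i=\nu Z_i^{-1},\qquad W_i=\nu^{-1/2}S_i .$$

Since $\|T_i\|\le1/2$ and $\|T_1-T_2\|\le\rho/2$, it holds that $\|A_i\|\le3/2$ and $\|A_1-A_2\|\le\delta$. By (B3) with $P=I$, also $A_i+A_i^T\preceq-I/3$. Thus all these systems belong to $\mathcal C(\delta,\nu)$.

The example will be a direct sum of $t$ left and $t$ right systems, so that $n=80t^2$. The eigenvalues of $A_i$ and $W_i$ do not depend on which systems are chosen. Hence the parameter $\theta$ is already determined, and it is fixed from now on.

By (5), $\mathcal B$ and $\mathcal P^{-1}$ act separately on each block of a matrix partitioned according to the summands. On the block with rows in the left system $x$ and columns in the right system $y$, their action depends only on $(x,y)$. The operators on this block are given the subscript $xy$, and matrices of the right system are primed. The bounds (4) hold on each block.

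### B.2 Preliminary Results

Let $\Xi_1$ and $\Xi_2$ be the diagonal matrices of order $10\ell$ with entries $t^{-1/2}$ in positions $1,\dots,t$ and $2t+1,\dots,3t$, respectively, and zeros elsewhere. Put

$$e=(0,0,\Xi_1),\qquad e'=(0,0,-\Xi_2),\qquad\chi=(-1)^{x^Ty}.$$

The first lemma shows that an approximate solution reveals $\chi$.

**Lemma B.1:** *If $c_1$ is small enough, then for all $x,y$ and every triple $z$,*
$$\nu\chi\langle e',z\rangle\ge c_2-5\|\mathcal B_{xy}z-e\|_2 .$$

*Proof* Define

$$\mathcal Q(\Xi)=\langle\Xi,\mathcal H_{xy}^{-1}\Xi\rangle=\max_{X\ne0}\frac{\langle\Xi,X\rangle^2}{\langle X,\mathcal H_{xy}X\rangle}.$$

Let $g_1=1$ and $g_{j+1}=(1-2\bar x_j\bar y_j)g_j$. Every factor $1-2x_ly_l$ occurs twice, so $g_{\ell+1}=g_1$. Moreover, $g_j=1$ on the support of $\Xi_1$ and $g_j=\chi$ on the support of $\Xi_2$.

First take $V=I_3\otimes\operatorname{diag}(g)$ and $X=\operatorname{diag}(V,V/4,V/16,0)$. By (B1), $E_x^TVF_y=0$, and hence

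$$T_i^TXT_i'-X=-\operatorname{diag}(V,0,0,0),\qquad i=1,2 .$$

By (B3), $\Pi_i\mathcal L_i(X)=0$ and $\mathcal L_i(X)\Pi_i'=0$. On such matrices $\mathcal W_i^{-1}$ is multiplication by $\nu$. Thus $\langle X,\mathcal H_{xy}X\rangle=O(\nu t)$, while $\langle\Xi_1+\chi\Xi_2,X\rangle=2\sqrt t$. This gives

$$\mathcal Q(\Xi_1+\chi\Xi_2)\ge c_3/\nu. \tag{B4}$$

Next take any $X$ with $\langle X,\mathcal H_{xy}X\rangle=1$. Then $\|\Pi_i\mathcal L_i(X)\Pi_i'\|_2\le\sqrt\nu$. By (B3), the compression of $T_i^TXT_i'-X$ to $\mathcal N$ has norm at most $\frac94\sqrt\nu$. Let $X_1,\dots,X_4$ be the diagonal blocks of $X$. Up to errors of norm $O(\sqrt\nu)$,

$$4X_2=X_1=G_1^TX_1G_1,\qquad4X_3=X_2=G_2^TX_2G_2,\qquad4X_4=0=\rho(1-\rho)E_x^TX_3F_y .$$

Hence $\|G_j^TX_1G_j-X_1\|_2=O(\sqrt\nu)$ and $\|E_x^TX_1F_y\|_2=O(\sqrt\nu/\delta)$.

Now let $V$ be the leading $\ell\times\ell$ block of $X_1$. Applying (B2) to each of the $\ell^2$ slices of size $3\times3$ gives $\|X_1-I_3\otimes V\|_2=O(\sqrt\nu/\delta)$. Consequently $\|\Phi(V)\|_2=O(\sqrt\nu/\delta)$.

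With $\alpha_j=g_jV_{jj}$, (B1) reads $\alpha_j-\alpha_{j+1}=g_j\Phi(V)_{jj}$. Therefore

$$|\langle\Xi_1-\chi\Xi_2,X\rangle|=t^{-1/2}\Big|\sum_{j=1}^t(\alpha_j-\alpha_{j+2t})\Big|\le\sqrt2\,t\,\|\Phi(V)\|_2,$$

and so

$$\mathcal Q(\Xi_1-\chi\Xi_2)=O(t^2\nu/\delta^2)=O(c_1^2/\nu). \tag{B5}$$

The difference between the left-hand sides of (B4) and (B5) is

$$4\chi\langle\Xi_2,\mathcal H_{xy}^{-1}\Xi_1\rangle=4\chi\langle e',\mathcal B_{xy}^{-1}e\rangle .$$

For small $c_1$ it is at least $4c_2/\nu$, with $c_2=c_3/8$.

Finally let $(Y_1,Y_2,X)=\mathcal B_{xy}^{-1}e'$. Then $X=\mathcal H_{xy}^{-1}\Xi_2$, so $\|X\|_2\le9/(2\nu)$ and

$$\sum_i\|Y_i\|_2^2\le\nu^{-1}\langle X,\mathcal H_{xy}X\rangle\le9/(2\nu^2).$$

Thus $\|\mathcal B_{xy}^{-1}e'\|_2\le5/\nu$. Since $\mathcal B_{xy}$ is self-adjoint, the claim follows. $\square$

**Lemma B.2:** *Let $\eta=c_2/10$, and let $1\le q\le c_4t/\log(\Gamma/\nu)$ with $c_4$ small enough. For every real polynomial $\psi$ with $\deg\psi\le q$ and $\psi(0)=1$, there is a pair $(x,y)$ such that $\|\psi(\mathcal T_{xy})e\|_2\ge\eta$.*

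*Proof* Let $\omega=O(\Gamma\nu^{-3})$ be an upper bound for $\Gamma$, for the weight of $\mathcal T$ and for $\|\mathcal T^{-1}\|$.

If $\lambda$ is a root of $\psi$ with $|\lambda|<1/(2\omega)$, then $\|(I-\mathcal T_{xy}/\lambda)v\|_2\ge\|v\|_2$ for all complex $v$. Removing all such factors keeps $\psi$ real and increases no residual. It may hence be assumed that the absolute values of the coefficients of $\psi$ sum to at most $(1+2\omega)^q$.

Write $\psi(\lambda)=1-\lambda\psi_1(\lambda)$. The operator $\mathcal G=\mathcal P^{-1}\psi_1(\mathcal T)$ has weight at most $(3\omega^2)^q$, and $\mathcal G_{xy}e$ has the residual $\psi(\mathcal T_{xy})e$.

Each term in the representation (5) of $\mathcal G$ contributes

$$-\Theta_{33}\langle L(x)^T\Xi_2,\ \Xi_1R(y)\rangle$$

to $\langle e',\mathcal G_{xy}e\rangle$. The two arguments have norm at most one, and they depend only on $x$ and only on $y$, respectively. The Hadamard matrix $((-1)^{x^Ty})$ has norm $2^{t/2}$. Hence, with $\mathbb E$ denoting the mean over all pairs,

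$$|\mathbb E\,\chi\langle e',\mathcal G_{xy}e\rangle|\le(3\omega^2)^q\,2^{-t/2}.$$

Since $q\ge1$ forces $t\ge(\log2)/c_4$, the right-hand side is at most $c_2/2$ when $c_4$ is small. Taking the mean in Lemma B.1 gives $\mathbb E\|\psi(\mathcal T_{xy})e\|_2\ge\eta$. $\square$

**Lemma B.3:** *For every left or right system there are $\hat Z_i\succeq(\nu+c_5\delta^2)I$ with $\sum_i\mathcal L_i^*(\hat Z_i)=\sum_i\mathcal L_i^*(Z_i)$.*

*Proof* Let $(B,\xi)=(E_xE_x^T,\rho^2)$ for a left system and $(B,\xi)=(F_yF_y^T,(1-\rho)^2-1)$ for a right system. Then $|\xi|\ge\rho^2$. Let $\bar B=I_3\otimes B_0$, where $B_0\succeq I/27$ is the mean of the three diagonal blocks of $B$.

By (B2) and duality, the map $(U_1,U_2)\mapsto\sum_j(O_jU_jO_j^T-U_j)$ has a right inverse of norm $O(1/\delta)$ on the traceless $3\times3$ matrices. Applying it blockwise and symmetrizing gives symmetric $U_j$ with $\|U_j\|=O(1/\delta)$ and

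$$B+\sum_j(G_jU_jG_j^T-U_j)=\bar B .$$

Define

$$\begin{aligned}Y_1&=\operatorname{diag}\left(\tfrac12\bar B,\ 4(B+G_2U_2G_2^T-U_2-U_1),\ 16(B-U_2),\ -\tfrac{64}\xi I\right),\\ Y_2&=\operatorname{diag}\left(\tfrac12\bar B,\ 4U_1,\ 16U_2,\ \tfrac{64}\xi I\right).\end{aligned}$$

Comparing diagonal blocks shows that $\sum_i(T_iY_iT_i^T-Y_i)=0$. By (B3), the matrices $\hat Z_i=Z_i+sK_i^{-1}Y_iK_i^{-T}$ satisfy the required equation for every $s$. Furthermore,

$$K_i(\hat Z_i-\nu I)K_i^T=(1-\nu)K_i\Pi_iK_i^T+sY_i\succeq\tfrac29\operatorname{diag}(0,I,I,I)+sY_i .$$

Since $\|Y_i\|=O(\delta^{-2})$, this is $\succeq sI/54$ when $s$ is a small multiple of $\delta^2$. The claim follows from $\|K_i\|\le2$. $\square$

### B.3 Completion of the Proof

Let $q_*=\lfloor c_4t/\log(\Gamma/\nu)\rfloor$, and note that $q_*<t$ for small $c_4$. Assume that $q_*\ge1$. Otherwise only $q=0$ has to be considered, and any choice of the pairs and of $v$ below will do.

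*Choice of the systems.* The residual polynomials of degree at most $q_*$ form an affine space of dimension $q_*$. By Lemma B.2, its convex subsets

$$\{\psi:\|\psi(\mathcal T_{xy})e\|_2<\eta\}$$

have empty intersection. By Helly's theorem, at most $q_*+1$ of them already have empty intersection. Repeat the corresponding pairs if necessary to obtain $(x^j,y^j)$, $j=1,\dots,t$. The example is the direct sum of the left systems $x^j$ and the right systems $y^j$.

*Choice of the residual.* The convex functions $\psi\mapsto\|\psi(\mathcal T_{x^jy^j})e\|_2^2$ are nowhere all less than $\eta^2$. By the separation theorem there are $\lambda_j\ge0$, summing to one, such that

$$\sum_j\lambda_j\|\psi(\mathcal T_{x^jy^j})e\|_2^2\ge\eta^2\quad\text{for all such }\psi. \tag{B6}$$

Let $\mathcal V$ be the space of symmetric triples supported on the $t$ blocks $(x^j,y^j)$ and their transposes. The orthogonal projection on $\mathcal V$ commutes with $\mathcal T$. By (B6), the element $v_0\in\mathcal V$ with blocks $\sqrt{\lambda_j}\,e$ satisfies $\|\psi(\mathcal T)v_0\|_2\ge\eta\|v_0\|_2$ for all residual polynomials of degree at most $q_*$.

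Fix an integer $r\ge1$ with $2^{-r}<\eta$. Suppose that the norm of every element of $\mathcal V$ could be halved by a residual polynomial of degree at most $\lfloor q_*/r\rfloor$. The product of $r$ successive such polynomials would then contradict the property of $v_0$. Hence there is $v=(v_1,v_2,v_3)\in\mathcal V$ with $\|v\|_2=\tau$ and

$$\|\psi(\mathcal T)v\|_2>\tau/2\quad\text{whenever }\deg\psi\le\lfloor q_*/r\rfloor,\ \psi(0)=1. \tag{B7}$$

*Choice of the problem.* Take the iterate $P=0$ with $S_i,Z_i$ as in Section B.1, and let

$$M_i=S_i-v_i,\qquad C=\sum_i\mathcal L_i^*(Z_i)+v_3 .$$

Statement 1 holds by construction.

By (3), $b=v-(1-\sigma)(S_1,S_2,0)$. The $S_i$ are block diagonal, so the projection of $\psi(\mathcal T)b$ on $\mathcal V$ is $\psi(\mathcal T)v$. Statement 2 follows from (B7) and $t\ge c_1\delta/(2\nu)$.

If $\tau\le1$, then $\mathcal L_i(-6I)+M_i\succeq I$. With $\hat Z_i$ from Lemma B.3 on each summand, the pair $\hat Z_1+(\mathcal L_1^*)^{-1}(v_3)$, $\hat Z_2$ satisfies the dual equation. By (4), both matrices are $\succeq(\nu+c_5\delta^2-3\tau)I$. This proves Statement 3. $\square$
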